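\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\mathrm d}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prob}{\mathrm{rca}_1^+}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bL}{{\boldsymbol L}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\Uad}{{\boldsymbol U}_{\rm ad}}
\newcommand{\cM}{\mathcal M}
\newcommand{\bM}{{\boldsymbol{\mathcal M}}}
\newcommand{\bY}{{\boldsymbol{\mathcal Y}}}
\newcommand{\bK}{{\boldsymbol{\mathcal K}}}
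\newcommand{\Om}{\varOmega}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Metrizable convex relaxations of parabolic\\[.4em]
problems with controls in the principal part}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\noindent{\bf Abstract.}
Roub\'\i\v cek's metrizable convex relaxation of semilinear parabolic control
problems is extended to quasilinear systems whose principal part depends on the
control. The principal part is strongly monotone and Lipschitz, and the cost may
depend on the gradient of the state with quadratic growth. Under uniform growth
and continuity conditions in the state, the dependence on the control need only
be continuous. A relaxed control is a Young measure coupled with a homogenized
operator and cost. These pairs form a convex set with a compact metrizable
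(in general not linear) topology, and the problem extends continuously to it.
A maximum principle follows under differentiability assumptions. For autonomous
symmetric linear operators, we determine exactly when Young measures alone
suffice. For a scalar equation with controlled isotropic diffusion and
Roub\'\i\v cek's nonlocal nonlinearities, we compute the relaxed problem
explicitly in every dimension.\par}

\section{Introduction}\label{sec-intro}

Minimizing sequences of a nonconvex optimal control problem tend to oscillate,
and the set of controls has to be enlarged to contain their limits. Three
properties of the enlarged set are wanted. Compactness gives existence,
convexity gives a maximum principle, and metrizability makes every relaxed
control the limit of a sequence of ordinary ones; see \cite{RoubBook,Warga}.

For a parabolic system on a bounded domain $\Om\subset\R^d$ and a time interval
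$I=[0,T]$, the control at a given time typically lies in
\begin{equation}\label{Sp}
S_p=\{s\in L^p(\Om;\R^m);\ s(x)\in B\text{ a.e.}\},\qquad
B\subset\R^m\text{ compact},\quad 1\le p<\infty .
\end{equation}
This set is in general not compact in the norm topology. Fattorini \cite{Fatt}
dealt with this by finitely additive measures, at the price of metrizability.
Roub\'\i\v cek \cite{Roub} obtained all three properties. He took Young measures
in time on the compactification $\gamma_{\mathscr R}S_p$ given by a separable
ring $\mathscr R$ of bounded continuous functions. His main example of
$\gamma_{\mathscr R}S_p$ is the set $\mathcal Y(\Om;B)$ of Young measures in
space. He showed that the relaxed problem is well posed and derived a maximum
principle \cite[Propositions~1--4]{Roub}.

This theory has two restrictions. The nonlinearities must belong to
$L^1(I;\mathscr R)$. More seriously, the control acts only in the lower-order
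terms: the elliptic operator is fixed and linear, and the cost does not involve
the gradient of the state.

Controls in the principal part lead to homogenization. For elliptic equations
this goes back to Murat and Tartar \cite{MT2} and Raitums \cite{Rait}, and
gradient-dependent costs were treated in \cite{CCM}. There the relaxed set is in
general not convex. For two materials in one dimension, for example, it is the
graph of the harmonic mean as a function of the volume fraction. For parabolic
equations, the closest works known to us concern scalar equations with local
data. M\"unch, Pedregal and Periago \cite{MPP} studied the relaxation of a
two-phase design problem for the heat equation, including time-dependent
designs. Lou \cite{Lou} derived necessary conditions for ordinary optimal
controls in the leading term.

Our aim is to remove both restrictions. We consider
\[
y'+A(t,u)y=f(t,y,u)
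\]
in a Gelfand triple of Hilbert spaces with compact embedding. The operators
$A(t,s)$ may be nonlinear, and are uniformly strongly monotone and Lipschitz.
The controls range over any separable metric space. The data need only be
measurable in time and continuous in the control, subject to the uniform growth
and continuity conditions (H1)--(H2) below. The results are as follows.
\begin{itemize}
\item Pairs of a Young measure and a homogenized ``law'' (operator and
gradient-dependent cost) that are limits of ordinary controls form a
\emph{convex} metrizable compact set. It is described by a constraint pointwise
in time, and the relaxed problem on it is well posed. This is the main result
(Propositions~\ref{p-K} and~\ref{p-well}).
\item For smooth lower-order data, an optimal pair satisfies a maximum principle
if its law is differentiable along the optimal state. This is automatic for
affine operators and quadratic gradient costs. For autonomous data the
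Hamiltonian is then constant (Proposition~\ref{p-max}).
\item For autonomous symmetric linear operators, Young measures alone carry
continuous state maps if and only if the sets $\{A(s)v;\ s\in S\}$ are
relatively compact. Fattorini's measures do no better
(Proposition~\ref{p-sharp}).
\item For the scalar operator $-\dv(a(u)\nabla y)$ and lower-order data that
extend to $\mathcal Y(\Om;B)$, all limit states belonging to a given Young
measure on $\mathcal Y(\Om;B)$ are characterized by one pointwise inequality
(Proposition~\ref{p-expl}).
\end{itemize}
In general we do not compute the pointwise constraint, which would amount to
solving a parabolic G-closure problem. Also, our topology is in general not that
of a linear space; see Example~\ref{ex}.

Several tools are classical. Compactness for parabolic G-convergence is due to
Spagnolo and Colombini \cite{Spag,CS}; see \cite{ZKO}, the monotone versions in
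\cite{Pank,Svan}, and \cite{MPV}. It is also known from this theory that
oscillations in time alone average the coefficients. We prove the versions we
need, in which the cost is carried along as in \cite{CCM}.

Section~\ref{sec-laws} treats the laws, and Section~\ref{sec-K} couples them with
Young measures. Section~\ref{sec-appl} applies this to optimal control.
Section~\ref{sec-other} contains the last two results of the list.

\section{Constitutive laws and their convergence}\label{sec-laws}

Let $V\subset H\cong H^*\subset V^*$ be real separable Hilbert spaces, with
$V\subset H$ dense and compact. Their norms are $\|\cdot\|$, $|\cdot|$ and
$\|\cdot\|_*$. We put
\[
\bW=L^2(I;V)\cap H^1(I;V^*),\qquad \bW_0=\{y\in\bW;\ y(0)=0\}.
\]
The space $\bW$ embeds continuously into $C(I;H)$ and compactly into $L^2(I;H)$
\cite{Lions}. Hence weakly convergent sequences in $L^2(I;H)$ converge in the
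norm of $\bW^*$. Weak* convergence of functions from $L^1(I)$ is meant in
$C(I)^*$.

Fix $\Lambda\ge1$. For $\omega=(v,\sigma,q)$ and
$\tilde\omega=(\tilde v,\tilde\sigma,\tilde q)$ in $V\times V^*\times\R$, write
$\mathcal E(\omega)=\Lambda+\la\sigma,v\ra$ and
$\mathcal D(\omega,\tilde\omega)=\la\sigma-\tilde\sigma,v-\tilde v\ra$. Consider
the inequalities
\begin{subequations}\label{M}
\begin{align}
\|v-\tilde v\|^2+\|\sigma-\tilde\sigma\|_*^2
 &\le\Lambda\,\mathcal D(\omega,\tilde\omega),\label{Ma}\\
\|\sigma\|_*^2+|q|&\le\Lambda\,\mathcal E(\omega),\label{Mb}\\
|q-\tilde q|&\le\Lambda\big(\epsilon^{-1}\mathcal D(\omega,\tilde\omega)
 +\epsilon\,\mathcal E(\omega)+\epsilon\,\mathcal E(\tilde\omega)\big)
 \quad\text{for all }\epsilon>0.\label{Mc}
\end{align}
\end{subequations}
A \emph{law} is a mapping $L=(A,\psi):V\to V^*\times\R$ such that any two points
of its graph satisfy \eqref{M}. We write $Av$ even when $A$ is nonlinear. Every
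law satisfies
\begin{equation}\label{std}
\begin{gathered}
\la Av-Aw,v-w\ra\ge c^{-1}\|v-w\|^2,\qquad \|Av-Aw\|_*\le c\|v-w\|,\\
\|A0\|_*+|\psi(0)|\le c,\qquad
|\psi(v)-\psi(w)|\le c(1+\|v\|+\|w\|)\|v-w\|
\end{gathered}
\end{equation}
with $c=c(\Lambda)$; for the last bound, optimize \eqref{Mc} in $\epsilon$.
Conversely, \eqref{std} gives $\la Av,v\ra\ge\|v\|^2/(2c)-c^3/2$, so by Young's
inequality it implies \eqref{M} for all large $\Lambda$. The form \eqref{M} has
the advantage that homogenization preserves its constant.

The set $\cM$ of laws is convex, because for fixed $v,\tilde v$ the left sides of
\eqref{M} are convex in $L$ and the right sides are affine. We give $\cM$ the
topology of pointwise norm convergence, which is separable and metrizable by
\eqref{std}. By Tikhonov's theorem, $\cM$ is compact for pointwise weak
convergence. We call a law \emph{linear-quadratic} if the second differences of
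$A$ and the third differences of $\psi$ vanish. By continuity, this means that
$A$ is affine and $\psi$ is a polynomial of degree at most two.

Let $\bM=\bM(I)$ be the set of measurable mappings $\bL=(\bA,\bpsi):I\to\cM$,
$t\mapsto\bL_t$, identified when equal a.e. For $g\in L^2(I;V^*)$ and a given
initial value in $H$, the equation $y'+\bA y=g$ has a unique solution in $\bW$
\cite[Ch.~2]{Lions}. We denote by $y_g^{\bL}$ the solution in $\bW_0$. The
\emph{G-topology} on $\bM$ is the coarsest one for which all the mappings
\begin{equation}\label{G}
\bL\mapsto\big(y_g^{\bL},\,\bpsi(y_g^{\bL})\big)\in
(\bW,\text{weak})\times(C(I)^*,\text{weak*})
\end{equation}
are continuous.

This topology is metrizable. Indeed, by the energy estimate, the pair in
\eqref{G}, as a function of $g$ with values in $\bW\times L^1(I)$, is bounded and
Lipschitz on bounded sets, uniformly in $\bL$. So countably many $g$ suffice.
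Moreover, every $w\in\bW_0$ equals $y_g^{\bL}$ for $g=w'+\bA w$. Thus the pairs
\eqref{G} determine $\bL w$ for all $w\in\bW_0$. Taking $w(t)=\min(1,jt)v$, with
$j\in\N$ and $v$ in a countable dense set, we see that they determine $\bL$.

Given $\{\bL^k\}\subset\bM$, we call a sequence $y_k\wto y$ in $\bW$
\emph{admissible} if $y_k(0)\to y(0)$ in $H$ and
\[
y_k'+\bA^ky_k=g+f_k,\qquad g\in L^2(I;V^*),\quad
f_k\wto f_\infty\text{ in }L^2(I;H).
\]
Then $\sigma_k:=\bA^ky_k\wto\sigma:=g+f_\infty-y'$ in $L^2(I;V^*)$.

\begin{lemma}\label{l-cc}
An admissible sequence converges in $C(I;H)$. Let $y_k$ and $\tilde y_k$ be
admissible for the same $\{\bL^k\}$, and let $\bpsi^k(y_k)\to q$ and
$\bpsi^k(\tilde y_k)\to\tilde q$ weakly*. Then $q,\tilde q\in L^1(I)$, and the
limit triples $(y,\sigma,q)$ and $(\tilde y,\tilde\sigma,\tilde q)$ satisfy
\eqref{M} at a.a.\ $t\in I$.
\end{lemma}

\begin{proof}
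For the first claim it suffices to treat a subsequence with
$y_k(\tau)\to y(\tau)$ in $H$ for a.a.\ $\tau$, and to show that
$y_k(t_k)\to y(t_0)$ in $H$ whenever $t_k\to t_0$. This convergence holds weakly,
since the $y_k$ are bounded in $H$ and equicontinuous in $V^*$. By \eqref{Mb},
$\la\sigma_k,y_k\ra\ge-\Lambda$. Hence, for $\tau\le t_k$,
\[
|y_k(t_k)|^2\le|y_k(\tau)|^2+C\|g\|_{L^2(\tau,t_k;V^*)}+C(t_k-\tau)^{1/2}.
\]
If $t_0=0$, take $\tau=0$. Otherwise let first $k\to\infty$, and then
$\tau\uparrow t_0$ through points of convergence. In both cases
$\limsup|y_k(t_k)|\le|y(t_0)|$, so the convergence is strong.

For $\eta\in C^1(I)$,
\[
\int_0^T\!\eta\la\sigma_k,y_k\ra\,\dd t
=\int_0^T\!\Big(\eta\la g+f_k,y_k\ra+\tfrac12\eta'|y_k|^2\Big)\dd t
-\tfrac12\Big[\eta|y_k|^2\Big]_0^T .
\]
Every term on the right converges, and the same identity holds for the limit.
As $\la\sigma_k,y_k\ra$ is bounded in $L^1(I)$, it converges weakly* to
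$\la\sigma,y\ra$. The same argument applies to
$\la\sigma_k-\tilde\sigma_k,y_k-\tilde y_k\ra$.

Now write \eqref{M} for the two sequences and integrate against
$0\le\eta\in C(I)$. The right sides converge and the left sides are lower
semicontinuous. So \eqref{M} holds for the limits as inequalities between
measures. By \eqref{Mb}, $q$ and $\tilde q$ are absolutely continuous. Hence
\eqref{M} holds a.e., since rational $\epsilon$ suffice.
\end{proof}

\begin{proposition}[G-compactness]\label{p-G}
The space $\bM$ is compact in the G-topology. If $\bL^k\to\bL$ and $y_k\wto y$ is
admissible, then $\bA^ky_k\wto\bA y$ in $L^2(I;V^*)$ and
$\bpsi^k(y_k)\to\bpsi(y)$ weakly*.
\end{proposition}

\begin{proof}
Let $\{\bL^k\}$ be any sequence. A diagonal argument and the uniform Lipschitz
bound give a subsequence along which the pair \eqref{G} converges for every $g$.
Call the limit $(Yg,q_g)$, and put $\sigma_g=g-(Yg)'$ and
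$\omega_g=(Yg,\sigma_g,q_g)$. By Lemma~\ref{l-cc}, any two of these triples
satisfy \eqref{M} a.e. The mapping $Y:L^2(I;V^*)\to L^2(I;V)$ is monotone and
Lipschitz, being a pointwise weak limit of such mappings with a common constant.

We claim that $Y$ has dense range. Let $\mathsf R:L^2(I;V^*)\to L^2(I;V)$ be the
Riesz isometry, $w\in\bW_0$ and $\epsilon>0$. As $\epsilon\mathsf R+Y$ is
strongly monotone and Lipschitz, there is $g$ with $\epsilon\mathsf Rg+Yg=w$.
For $\zeta=w-Yg\in\bW_0$ we get
\[
\frac1\epsilon\|\zeta\|_{L^2(I;V)}^2=\int_0^T\!\la g,\zeta\ra\,\dd t
=\int_0^T\!\la w'-\zeta'+\sigma_g,\zeta\ra\,\dd t
\le\|w'+\sigma_g\|_{L^2(I;V^*)}\|\zeta\|_{L^2(I;V)} .
\]
By \eqref{Mb}, $\|\sigma_g\|_{L^2(I;V^*)}\le C(1+\|w-\zeta\|_{L^2(I;V)})$. Hence
$\|\zeta\|_{L^2(I;V)}=O(\epsilon)$ as $\epsilon\to0$. Since $\bW_0$ is dense in
$L^2(I;V)$, the claim follows.

Let $\{g_j\}$ be dense in $L^2(I;V^*)$. Each constant function $v\in V$ is then
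the a.e.\ limit of a sequence taken from $\{Yg_j\}$. As $V$ is separable,
$\{Yg_j(t)\}_j$ is dense in $V$ for a.a.\ $t$. By \eqref{M}, the points
$\omega_{g_j}(t)$ form the graph of a mapping on this dense set which is
Lipschitz on bounded sets. It extends to a law $\bL_t\in\cM$. Each function
$t\mapsto\bL_tv$ is an a.e.\ limit of measurable functions, so $\bL\in\bM$.

Let $y_k\wto y$ be admissible along our subsequence, and let $q$ be a weak*
cluster point of $\bpsi^k(y_k)$. By Lemma~\ref{l-cc}, for a.a.\ $t$ the triple
$(y,\sigma,q)(t)$ satisfies \eqref{M} together with every $\omega_{g_j}(t)$.
Choosing indices with $Yg_j(t)\to y(t)$, we obtain $(\sigma,q)(t)=\bL_ty(t)$.
For $y_k=y_g^{\bL^k}$ this says that the subsequence G-converges to $\bL$, which
proves compactness. If the original sequence G-converges, no subsequence is
needed, and we have proved the second assertion.
\end{proof}

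For two functions of time and $E\subset I$, let $[z,\tilde z]_E$ be equal to $z$
on $E$ and to $\tilde z$ elsewhere.

\begin{lemma}\label{l-G}
The G-topology has the following properties.
\begin{enumerate}
\item[\rm(i)] Let $\bL^k,\bL\in\bM$. If $\bA^ky\to\bA y$ in $\bW^*$ and
$\bpsi^k(y)\to\bpsi(y)$ weakly* for every $y\in\bW$, then $\bL^k\to\bL$. This
applies if $\bL^k_t\to\bL_t$ in $\cM$ for a.a.\ $t$.
\item[\rm(ii)] If $1_{E_k}$ converges weakly* in $L^\infty(I)$ to a constant
$\theta$, then $[\bL,\tilde\bL]_{E_k}\to\theta\bL+(1-\theta)\tilde\bL$.
\item[\rm(iii)] If $I$ is divided into intervals $I_1,\dots,I_l$, then restriction
is a homeomorphism of $\bM(I)$ onto $\prod_i\bM(I_i)$.
\item[\rm(iv)] Let $(A_k,0)\in\cM$ with $A_k$ linear, and let $A:V\to V^*$ be an
isomorphism with $A_k^{-1}\xi\wto A^{-1}\xi$ for all $\xi\in V^*$. Then
$(A_k,0)\to(A,0)$ as constant elements of $\bM$.
\item[\rm(v)] The elements of $\bM$ that are linear-quadratic for a.a.\ $t$ form
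a closed set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y_k=y_g^{\bL^k}$ and $y=y_g^{\bL}$, the energy estimate gives
\[
\Lambda^{-1}\|y_k-y\|^2_{L^2(I;V)}\le\int_0^T\la\bA y-\bA^ky,y_k-y\ra\,\dd t\to0,
\]
because $y_k$ is bounded in $\bW$. Then also $\bpsi^k(y_k)-\bpsi^k(y)\to0$ in
$L^1(I)$ by \eqref{std}. The last sentence of (i) follows by dominated
convergence.

(ii) We have $(1_{E_k}-\theta)\zeta\to0$ in $\bW^*$ for $\zeta\in L^2(I;H)$, and
by density for $\zeta\in L^2(I;V^*)$. Take $\zeta=\bA y-\tilde\bA y$ and apply
(i); the condition on the costs is immediate.

(iii) Let $\bL^k\to\bL$ on $I$, and let a subsequence of the restrictions
converge to $\hat\bL$ in $\bM(I_i)$. By Lemma~\ref{l-cc}, the restrictions of
$y_g^{\bL^k}$ are admissible on $I_i$. Proposition~\ref{p-G}, used on $I$ and on
$I_i$, gives $\hat\bL w=\bL w$ a.e.\ on $I_i$ for $w=y_g^{\bL}$, that is, for all
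$w\in\bW_0$. Hence $\hat\bL=\bL$ on $I_i$. So restriction is a continuous
bijection between compact metric spaces.

(iv) The constant functions $y_k=A_k^{-1}Av$ form an admissible sequence with
limit $v$. By Proposition~\ref{p-G}, every cluster point $\bL$ of $(A_k,0)$
satisfies $\bL v=(Av,0)$.

(v) If $\bL$ is linear-quadratic, then $g\mapsto y_g^{\bL}$ is affine and
$g\mapsto\bpsi(y_g^{\bL})$ has vanishing third differences. Both properties pass
to G-limits. Conversely, they imply that the inverse mapping $w\mapsto w'+\bA w$
is affine on $\bW_0$, and that $w\mapsto\bpsi(w)$ has vanishing third differences
there. It remains to take again $w(t)=\min(1,jt)v$.
\end{proof}

\section{Young measures coupled with laws}\label{sec-K}

Let $S$ be a nonempty separable metric space with a dense sequence $\{s_i\}$.
The set $\Uad$ of ordinary controls consists of the measurable mappings
$u:I\to S$, with convergence in measure. For $S=S_p$ this is the norm convergence
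of $L^p(I{\times}\Om;\R^m)$. The control selects a law
$L(t,s)=(A(t,s),\psi(t,s))$, about which we assume:
\begin{itemize}
\item[(H1)] For each $v\in V$, the function $L(t,s)v\in V^*\times\R$ is
measurable in $t$ and continuous in $s$. The bounds \eqref{std} hold with $c$
independent of $(t,s)$.
\end{itemize}
We fix $\Lambda$ so that all $L(t,s)$ lie in $\cM$. The model case is
$V=H^1_0(\Om;\R^n)$, $H=L^2(\Om;\R^n)$, $S=S_p$ and
\[
A(t,s)v=-\dv\mathsf a(t,x,\nabla v,s(x)),\qquad
\psi(t,s)(v)=\int_\Om\mathsf j(t,x,\nabla v,s(x))\,\dd x ,
\]
where $\mathsf a$ and $\mathsf j$ are Carath\'eodory functions satisfying the
pointwise versions of \eqref{std}.

We let the compactification of $S$ depend on time. A \emph{frame} is a compact
metric space $(K,\rho)$ with a mapping $\iota:I\times S\to K$, measurable in $t$,
such that each $\iota(t,\cdot)$ is a homeomorphic embedding. Let $K_t$ be the
closure of $\iota(t,S)$, and let $\prob(K)$ denote the Borel probability measures
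on $K$. The Young measures, i.e.\ the measurable mappings $\bnu:I\to\prob(K)$,
form a weakly* compact metrizable subset $\bY(I;K)$ of $L^1(I;C(K))^*$
\cite{Warga}. We put
\[
\bY_\iota=\{\bnu\in\bY(I;K);\ \bnu_t(K_t)=1\text{ for a.a.\ }t\}.
\]
Let $\mathscr T$ be the set of functions $h:I\times S\to\R$ that are measurable
in $t$, are bounded in modulus by an integrable function of $t$, and have the
form $h(t,s)=\bar h(t,\iota(t,s))$ with $\bar h(t,\cdot)\in C(K_t)$. For
$\mu\in\prob(K_t)$ we write
$\la\mu,h(t,\cdot)\ra=\int_{K_t}\bar h(t,\kappa)\,\mu(\dd\kappa)$.

\begin{lemma}\label{l-Y}
The set $\bY_\iota$ is compact. For $h\in\mathscr T$, the function
$t\mapsto\la\bnu_t,h(t,\cdot)\ra$ is integrable, and its integral depends
continuously on $\bnu\in\bY_\iota$.
\end{lemma}

\begin{proof}
The integrand $\operatorname{dist}(\kappa,K_t)=\inf_i\rho(\kappa,\iota(t,s_i))$
lies in $L^1(I;C(K))$, and $\bY_\iota$ consists of the Young measures that
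annihilate it. So $\bY_\iota$ is closed. Put $b(t)=\sup_i|h(t,s_i)|$ and
\[
h_j(t,\kappa)=\min\Big\{b(t),\
\inf_i\big[h(t,s_i)+j\rho(\kappa,\iota(t,s_i))\big]\Big\}.
\]
Then $h_j\in L^1(I;C(K))$, and $h_j(t,\cdot)\to\bar h(t,\cdot)$ uniformly on
$K_t$. The error $\sup_i|h_j(t,\iota(t,s_i))-h(t,s_i)|$ is measurable and at most
$2b(t)$, so it tends to zero in $L^1(I)$. This gives measurability, and shows
that the integral is a uniform limit of continuous functions of $\bnu$.
\end{proof}

We embed the ordinary controls into $\bY_\iota\times\bM$ by
\[
\be(u)_t=e(t,u(t)),\qquad e(t,s)=\big(\delta_{\iota(t,s)},L(t,s)\big).
\]
The set $\bK$ of \emph{relaxed controls} is the closure of $\be(\Uad)$ in the
product of the weak* topology and the G-topology.

\begin{proposition}[Structure of the relaxed controls]\label{p-K}
Let {\rm(H1)} hold and let $(K,\iota)$ be a frame. Then:
\begin{enumerate}
\item $\bK$ is convex, compact and metrizable, and $\be$ is a homeomorphism of
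$\Uad$ onto a dense subset of $\bK$.
\item There are convex sets $C(t)\subset\prob(K_t)\times\cM$, compact for weak*
and pointwise weak convergence, such that $e(t,S)\subset C(t)$ for a.a.\ $t$ and
\begin{equation}\label{Ct}
\bK=\{z\in\bY_\iota\times\bM;\ z_t\in C(t)\text{ for a.a.\ }t\}.
\end{equation}
\item The projection of $\bK$ to the first factor is all of $\bY_\iota$. In
particular, $\bK=\bY_\iota\times\{L\}$ if $L$ does not depend on $s$.
\item If $L$ and $\iota$ do not depend on $t$, then $C(t)$ can be taken
independent of $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
We regard the elements of $\bY_\iota\times\bM$ as measurable mappings from $I$
to the separable metrizable space $X=\prob(K)\times\cM$. By
Lemma~\ref{l-G}(i) and dominated convergence, their convergence in measure
implies convergence in $\bY_\iota\times\bM$. Thus $\be$ is continuous, and $\bK$
is closed under convergence in measure.

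1. Compactness and metrizability follow from Proposition~\ref{p-G} and
Lemma~\ref{l-Y}. If $\be(u_k)\to\be(u)$, we test by $\rho(\kappa,\iota(t,u(t)))$
and get $\rho(\iota(t,u_k(t)),\iota(t,u(t)))\to0$ in $L^1(I)$. Every subsequence
therefore has a further subsequence with $u_k(t)\to u(t)$ a.e. So $\be$ is a
homeomorphic embedding.

We next show that
\begin{equation}\label{dec}
[z,\tilde z]_E\in\bK\qquad\text{for all }z,\tilde z\in\bK
\text{ and all measurable }E\subset I.
\end{equation}
Let $\be(u_k)\to z$ and $\be(\tilde u_k)\to\tilde z$. If $E$ is a finite union of
intervals, then $\be([u_k,\tilde u_k]_E)\to[z,\tilde z]_E$ by
Lemma~\ref{l-G}(iii). A general $E$ is approximated in measure by such unions,
which proves \eqref{dec}. Given $\theta\in[0,1]$, choose $E_k$ with
$1_{E_k}\to\theta$ weakly* in $L^\infty(I)$. By Lemma~\ref{l-G}(ii),
$[z,\tilde z]_{E_k}\to\theta z+(1-\theta)\tilde z$. So $\bK$ is convex.

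2. We use the usual argument for decomposable sets, cf.\ \cite{HU}. Choose a
countable set $\{z^j\}\subset\bK$ which is dense for convergence in measure, is
stable under rational convex combinations, and contains the images of the
constant controls $s_i$. Let $C(t)$ be the closure of $\{z^j_t\}_j$ in $X$. For
a.a.\ $t$, this set is convex, contains $e(t,S)$, and lies in
$\prob(K_t)\times\cM$. By the Hahn--Banach theorem it is also closed for weak*
and pointwise weak convergence, hence compact for that topology.

Every $z\in\bK$ is the a.e.\ limit of a sequence from $\{z^j\}$, so
$z_t\in C(t)$ a.e. Conversely, let $z_t\in C(t)$ a.e.\ and $\epsilon>0$. Let
$E_j$ be the set of $t$ for which $j$ is the first index with
$\operatorname{dist}_X(z_t,z_t^j)<\epsilon$. The function equal to $z^j$ on
$E_j$ for $j\le l$, and to $z^1$ elsewhere, lies in $\bK$ by \eqref{dec}. For
small $\epsilon$ and large $l$ it is arbitrarily close to $z$ in measure. Hence
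$z\in\bK$.

3. The projection is compact and convex. For $h\in L^1(I;C(K))$, controls with
values in $\{s_i\}$ give
\[
\sup_{u\in\Uad}\int_0^T h(t,\iota(t,u(t)))\,\dd t
=\int_0^T\max_{K_t}h(t,\cdot)\,\dd t\ge\la\bnu,h\ra
\qquad\text{for all }\bnu\in\bY_\iota .
\]
So no element of $\bY_\iota$ can be separated from the projection.

4. The shift $t\mapsto t+\tau$ modulo $T$ preserves $\be(\Uad)$. By
Lemma~\ref{l-G}(iii) it acts continuously, so it preserves $\bK$. Thus, for each
$\tau$, we have $z^j_{t+\tau}\in C(t)$ for all $j$ and a.a.\ $t$. By Fubini's
theorem, $C(t')\subset C(t)$ for a.a.\ pairs $(t,t')$. By symmetry, equality
holds for a.a.\ pairs.
\end{proof}

\section{Application: optimal control of quasilinear systems}\label{sec-appl}

Let $y_0\in H$, $f:I\times H\times S\to H$, $\varphi:I\times H\times S\to\R$ and
$\phi:H\to\R$. We consider the problem
\begin{equation}\label{P}
\left.\begin{array}{ll}
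\text{Minimize}&\displaystyle\int_0^T\!\big(\psi(t,u(t))(y(t))
+\varphi(t,y(t),u(t))\big)\,\dd t+\phi(y(T))\\[.9em]
\text{subject to}&y'+A(t,u)y=f(t,y,u),\quad y(0)=y_0,\\[.3em]
&y\in\bW,\quad u\in\Uad .
\end{array}\right\}
\end{equation}
The lower-order data are qualified as follows.
\begin{itemize}
\item[(H2)] The function $\phi$ is continuous. The functions $\varphi(t,r,s)$ and
$\la f(t,r,s),v\ra$, for each $v\in H$, are measurable in $t$, continuous in
$s$, and continuous in $r$ uniformly with respect to $s$. There are integrable
$\ell,c_R:I\to[0,\infty)$, $R>0$, such that
\begin{gather*}
|f(t,r,s)|^2+|\varphi(t,r,s)|\le c_R(t)\quad\text{for }|r|\le R,\\
\la f(t,r,s)-f(t,\tilde r,s),r-\tilde r\ra\le\ell(t)|r-\tilde r|^2 .
\end{gather*}
\end{itemize}
A frame is \emph{adapted} if $\varphi(\cdot,r,\cdot)$ and
$\la f(\cdot,r,\cdot),v\ra$ belong to $\mathscr T$ for all $r,v\in H$.

\begin{lemma}\label{l-frame}
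Under {\rm(H2)}, an adapted frame exists. It can be taken independent of $t$ if
$f$ and $\varphi$ are.
\end{lemma}

\begin{proof}
Let $\{r_i\}$ be dense in $H$ and $K=[-\pi/2,\pi/2]^\N$. As the coordinates of
$\iota(t,s)$, take the arctangents of $\operatorname{dist}(s,s_i)$,
$\varphi(t,r_i,s)$ and $\la f(t,r_i,s),r_j\ra$. The first group makes
$\iota(t,\cdot)$ a homeomorphic embedding. For fixed $t$, the functions of the
other two groups are bounded in $s$, so they extend continuously to $K_t$. By
(H2), $\varphi(t,r,\cdot)$ and $\la f(t,r,\cdot),v\ra$ are uniform limits of
these functions.
\end{proof}

Fix an adapted frame. For $\mu\in\prob(K_t)$, define $\bar\varphi(t,r,\mu)\in\R$
and $\bar f(t,r,\mu)\in H$ by
\[
\bar\varphi(t,r,\mu)=\la\mu,\varphi(t,r,\cdot)\ra,\qquad
\la\bar f(t,r,\mu),v\ra=\big\la\mu,\la f(t,r,\cdot),v\ra\big\ra .
\]
Convex combinations of the measures $\delta_{\iota(t,s)}$ are dense in
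$\prob(K_t)$. Hence $\bar f$ and $\bar\varphi$ inherit the inequalities and the
moduli of continuity in $r$ from (H2). The relaxed problem is
\begin{equation}\label{RP}
\left.\begin{array}{ll}
\text{Minimize}&\displaystyle J(z)=\int_0^T\!\big(\bpsi_t(y(t))
+\bar\varphi(t,y(t),\bnu_t)\big)\,\dd t+\phi(y(T))\\[.9em]
\text{subject to}&y'+\bA_ty=\bar f(t,y,\bnu_t),\quad y(0)=y_0,\\[.3em]
&y\in\bW,\quad z=(\bnu,\bA,\bpsi)\in\bK .
\end{array}\right\}
\end{equation}
For $z=\be(u)$, the state and the cost are those of \eqref{P}.

\begin{proposition}[Correctness of the relaxation]\label{p-well}
Let {\rm(H1)} and {\rm(H2)} hold, and let the frame be adapted. Each $z\in\bK$ has
a unique state $y_z$. The mapping $z\mapsto y_z$ is continuous into $C(I;H)$ and
into $\bW$ with its weak topology, and $J$ is continuous. Consequently:
\begin{enumerate}
\item The minimum in \eqref{RP} is attained and equals the infimum in \eqref{P}.
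\item If $\{u_k\}$ is minimizing for \eqref{P}, then $\{\be(u_k)\}$ has
convergent subsequences, and all their limits solve \eqref{RP}.
\item Every solution of \eqref{RP} is the limit of $\be(u_k)$ for some minimizing
sequence of \eqref{P}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi_R$ be the radial retraction of $H$ onto the ball of radius $R$. To
$w\in L^2(I;H)$ assign the solution of $y'+\bA y=\bar f(t,\pi_Rw,\bnu_t)$,
$y(0)=y_0$. The right side is measurable by Lemma~\ref{l-Y} and Pettis' theorem,
and the solutions are bounded in $\bW$. If $w_k\to w$, the right sides converge
weakly in $L^2(I;H)$, hence in $\bW^*$, and the solutions converge in $L^2(I;V)$
by the energy estimate. Schauder's theorem gives a fixed point. Since
\[
\la\bar f(t,\pi_Rr,\mu),r\ra\le\ell(t)|r|^2+c_1(t)^{1/2}|r|
\qquad\text{and}\qquad\la\bA_tv,v\ra\ge-\Lambda,
\]
Gronwall's lemma bounds this fixed point in $C(I;H)$, independently of $R$ and
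$z$. For large $R$ it is thus a state. Uniqueness follows from monotonicity and
Gronwall's lemma. The states are bounded in $\bW$, uniformly in $z$.

Let $z^k=(\bnu^k,\bL^k)\to z=(\bnu,\bL)$, with states $y_k$. Along a subsequence,
$y_k\wto y$ in $\bW$ and $y_k(t)\to y(t)$ in $H$ a.e. For $v\in L^2(I;H)$, by
(H2) and dominated convergence,
\[
\int_0^T\sup_{s\in S}\big|\la f(t,y_k(t),s)-f(t,y(t),s),v(t)\ra\big|\,\dd t\to0 .
\]
The integrand $\la f(t,y(t),s),v(t)\ra$ belongs to $\mathscr T$. So
Lemma~\ref{l-Y} gives $\bar f(\cdot,y_k,\bnu^k)\wto\bar f(\cdot,y,\bnu)$ in
$L^2(I;H)$. In the same way, the integrals of $\bar\varphi$ converge.

Thus $y_k$ is admissible. By Proposition~\ref{p-G}, $y=y_z$ and
$\int_0^T\bpsi^k(y_k)\,\dd t\to\int_0^T\bpsi(y)\,\dd t$. By Lemma~\ref{l-cc},
$y_k\to y$ in $C(I;H)$, so the terminal costs converge too. The limit does not
depend on the subsequence, which proves the continuity statements. Assertions
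1--3 follow because $\bK$ is compact and metrizable and $\be(\Uad)$ is dense in
it.
\end{proof}

For the optimality conditions we need more smoothness in the state.
\begin{itemize}
\item[(H3)] The function $\phi$ is locally Lipschitz and G\^ateaux
differentiable. The functions $f(t,\cdot,s)$ and $\varphi(t,\cdot,s)$ are
G\^ateaux differentiable. On $\{|r|\le R\}$, the norm and the Lipschitz constant
of $f'_r(t,\cdot,s)$ are at most $c_R(t)^{1/2}$, and those of
$\varphi'_r(t,\cdot,s)$ are at most $c_R(t)$.
\end{itemize}
Then $\bar f(t,\cdot,\mu)$ and $\bar\varphi(t,\cdot,\mu)$ are differentiable, with
the same bounds on the derivatives and on the quadratic Taylor remainders. This
is clear if $\mu$ is a convex combination of the $\delta_{\iota(t,s)}$. For
general $\mu$, approximate by such combinations and take a subsequence along
which the derivatives at the given point converge in the weak operator topology.
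For $z\in\bK$ and $v\in V$ we abbreviate
\[
F_z(t,v)=\bar f(t,v,\bnu_t)-\bA_tv,\qquad
G_z(t,v)=\bar\varphi(t,v,\bnu_t)+\bpsi_t(v),
\]
and denote their derivatives in $v$ by $F_z'$ and $G_z'$.

\begin{proposition}[Maximum principle]\label{p-max}
Let {\rm(H1)--(H3)} hold, let the frame be adapted, and let $z=(\bnu,\bL)$ solve
\eqref{RP} with state $y$. Suppose that $\bL_t$ is G\^ateaux differentiable at
$y(t)$ for a.a.\ $t$; this always holds if all $L(t,s)$ are linear-quadratic. Let
$\chi\in\bW$ solve
\begin{equation}\label{adj}
\chi'+F_z'(t,y)^*\chi=G_z'(t,y),\qquad\chi(T)=-\phi'(y(T)),
\end{equation}
and put
\[
\mathcal H(t,\mu,A,\psi)=\la\bar f(t,y(t),\mu)-Ay(t),\chi(t)\ra
-\bar\varphi(t,y(t),\mu)-\psi(y(t)).
\]
Then
\begin{equation}\label{max}
\mathcal H(t,z_t)=\max_{C(t)}\mathcal H(t,\cdot)
\ge\sup_{s\in S}\mathcal H(t,e(t,s))\qquad\text{for a.a.\ }t\in I .
\end{equation}
If $L$, $f$, $\varphi$ and $\iota$ do not depend on $t$, then
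$\mathcal H(t,z_t)$ is a.e.\ equal to a constant.
\end{proposition}

\begin{proof}
The linear-quadratic case is covered by Lemma~\ref{l-G}(v). The operators
$\bA_t'(y(t))$ are uniformly bounded and coercive, the norm of $\bar f_r'$ along
$y$ is bounded by a function in $L^2(I)$, and
$G_z'(\cdot,y)\in L^1(I;H)+L^2(I;V^*)$. All these derivatives are measurable, as
limits of difference quotients. By the linear theory \cite{DL}, \eqref{adj} has a
unique solution in $L^2(I;V)\cap C(I;H)$ with
$\chi'\in L^1(I;H)+L^2(I;V^*)$, and integration by parts is valid in this class.
This solution lies in $\bW$ whenever $\bar\varphi_r'$ is square integrable along
$y$. The argument below uses only the larger class, so the conclusions hold for
this solution in any case.

We use two kinds of variations, with $\epsilon\downarrow0$. Both lead to the
equation $y_\epsilon'=(F_z+\epsilon F^1)(t,y_\epsilon)$, $y_\epsilon(0)=y_0$, and
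to a cost
\[
J_\epsilon=\int_0^T(G_z+\epsilon G^1)(t,y_\epsilon)\,\dd t+\phi(y_\epsilon(T))
\ge J(z).
\]
The first is $z+\epsilon(\tilde z-z)\in\bK$ with $\tilde z\in\bK$. Here
$(F^1,G^1)=(F_{\tilde z}-F_z,G_{\tilde z}-G_z)$. The second is for the autonomous
case. Take $\eta\in C(I)$ with zero mean and
$\vartheta_\epsilon(t)=t+\epsilon\int_0^t\eta$. Then
$z\circ\vartheta_\epsilon^{-1}\in\bK$ by parts 2 and 4 of Proposition~\ref{p-K}.
Let $y_\epsilon$ be its state composed with $\vartheta_\epsilon$. Here
$(F^1,G^1)=\eta\,(F_z,G_z)$.

Let $w\in\bW_0$ solve $w'=F_z'(t,y)w+F^1(t,y)$. By dominated convergence,
$y+\epsilon w$ satisfies the equation for $y_\epsilon$ up to a residual that is
$o(\epsilon)$ in $L^2(I;V^*)$. For small $\epsilon$, the operator
$F_\epsilon=F_z+\epsilon F^1$ satisfies
\[
\la F_\epsilon(t,v)-F_\epsilon(t,\tilde v),v-\tilde v\ra
\le2\ell(t)|v-\tilde v|^2-\|v-\tilde v\|^2/(2\Lambda).
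\]
Hence $y_\epsilon-y-\epsilon w=o(\epsilon)$ in $L^2(I;V)\cap C(I;H)$. The cost is
locally Lipschitz on this space. Using dominated convergence again, and then
\eqref{adj}, we obtain
\begin{align*}
0\le\lim_{\epsilon\downarrow0}\frac{J_\epsilon-J(z)}\epsilon
&=\int_0^T\big(\la G_z'(t,y),w\ra+G^1(t,y)\big)\dd t+\la\phi'(y(T)),w(T)\ra\\
&=\int_0^T\big(G^1(t,y)-\la F^1(t,y),\chi\ra\big)\dd t .
\end{align*}

For the first variation this says
$\int_0^T(\mathcal H(t,\tilde z_t)-\mathcal H(t,z_t))\,\dd t\le0$. Take
$\tilde z=[z^j,z]_E$, with $z^j$ from the proof of Proposition~\ref{p-K} and $E$
arbitrary. Then $\mathcal H(t,z_t^j)\le\mathcal H(t,z_t)$ for all $j$ and
a.a.\ $t$. As $\mathcal H(t,\cdot)$ is continuous, \eqref{max} follows. The second
variation gives $\int_0^T\eta\,\mathcal H(t,z_t)\,\dd t\le0$ for all $\eta$ with
zero mean, so $\mathcal H(t,z_t)$ is a.e.\ constant.
\end{proof}

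\begin{remark}[{\sl The semilinear case}]
Take $S=S_p$, a fixed linear operator, $\psi=0$ and $K=\gamma_{\mathscr R}S_p$.
Then $\bK\cong\bY(I;\gamma_{\mathscr R}S_p)$, equality holds in \eqref{max}, and
we recover the conclusions of \cite[Propositions~1--4]{Roub}. The growth and
continuity in $r$ required in (H2), and the local Lipschitz continuity of $\phi$,
are not listed in \cite{Roub}, where the corresponding proofs are sketched. We
need them to pass to the limit. The constancy of the Hamiltonian is obtained
there by a formal calculation.
\end{remark}

\begin{remark}[{\sl Why frames depend on time}]
Even for a fixed operator, (H2) admits data that no ring $\mathscr R$ covers. Let
$\Om=(0,1)$, $B=\{-1,1\}$ and $\varphi(t,s)=\int_0^1s(x)s(x+t)\,\dd x$, with $s$
extended periodically. Let $C_{\rm b}(S_p)$ be the space of bounded continuous
functions. For $h\in L^1(I;C_{\rm b}(S_p))$, approximation by simple functions
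shows that $\{h(\cdot,s);\ s\in S_p\}$ is relatively compact in $L^1(I)$. For
$\varphi$ this fails: $s(x)=\operatorname{sign}\sin(2\pi kx)$ gives a fixed
nonconstant periodic function evaluated at $kt$.
\end{remark}

\section{Two simpler relaxation schemes}\label{sec-other}

In this section $\psi=0$, and we identify a law with its operator. We first ask
when the operator can be omitted from the relaxed control. Let $\mathcal F$ be
Fattorini's compactification, i.e.\ the weak* closure of $\Uad$ in
$L^1(I;C_{\rm b}(S))^*$. By the \emph{state maps} we mean the mappings
$u\mapsto y_g^{A(u)}\in L^2(I;H)$ for $g\in L^2(I;V^*)$.

\begin{proposition}[When Young measures suffice]\label{p-sharp}
Let {\rm(H1)} hold, with $A=A(s)$ linear, symmetric and independent of $t$. The
following are equivalent.
\begin{enumerate}
\item[\rm(a)] For every $v\in V$, the set $\{A(s)v;\ s\in S\}$ is relatively
compact in $V^*$.
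\item[\rm(b)] For some metrizable compactification $K$ of $S$, all state maps
extend continuously to $\bY(I;K)$.
\item[\rm(c)] All state maps extend continuously to $\mathcal F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). As in Lemma~\ref{l-frame}, choose $K$ so that all functions
$s\mapsto\la A(s)v,w\ra$ extend continuously to $K$. For $\bnu\in\bY(I;K)$, define
$\bA^\bnu\in\bM$ by $\la\bA_t^\bnu v,w\ra=\la\bnu_t,\la A(\cdot)v,w\ra\ra$. Let
$\delta_{u_k}\to\bnu$ and $y\in\bW$. By Lemma~\ref{l-Y},
$A(u_k)y\wto\bA^\bnu y$ in $L^2(I;V^*)$.

Let $\Pi_j$ be the orthogonal projections of $V^*$ onto increasing
finite-dimensional subspaces of $H$ with dense union. By (a) and dominated
convergence, $\sup_s\|(1-\Pi_j)A(s)y(\cdot)\|_*\to0$ in $L^2(I)$. For fixed $j$,
the functions $\Pi_jA(u_k)y$ converge weakly in $L^2(I;H)$, hence in $\bW^*$.
Therefore $A(u_k)y\to\bA^\bnu y$ in $\bW^*$, and $A(u_k)\to\bA^\bnu$ by
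Lemma~\ref{l-G}(i). This holds for every sequence from $\Uad$ converging to
$\bnu$, and $\Uad$ is dense in the metrizable space $\bY(I;K)$. So
$\bnu\mapsto\bA^\bnu$ is continuous, which gives (b).

(b)$\Rightarrow$(c). Compose with the restriction of functionals to
$L^1(I;C(K))$.

(c)$\Rightarrow$(a). Take any points $s^0,s^1,\dots$ of $S$, and put
$A_k=A(s^k)$ and $\tilde A_k=\frac12(A_k+A_0)$. Their inverses are uniformly
bounded and coercive. So, along a subsequence, $A_k^{-1}\to A_\infty^{-1}$ and
$\tilde A_k^{-1}\to\tilde A_\infty^{-1}$ in the weak operator topology, for some
isomorphisms $A_\infty$ and $\tilde A_\infty$.

Let $E_j=\{t;\ \lfloor2jt/T\rfloor\text{ is even}\}$ and
$u_{k,j}=[s^k,s^0]_{E_j}$. By Lemma~\ref{l-G}(ii)--(iv),
\[
\lim_{j\to\infty}\lim_{k\to\infty}A(u_{k,j})=\tfrac12(A_\infty+A_0),\qquad
\lim_{k\to\infty}\lim_{j\to\infty}A(u_{k,j})=\tilde A_\infty .
\]
Choose $k_j\ge j$, and then $i_j\ge j$, so that $A(u_{k_j,j})$ tends to the first
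limit and $A(u_{k_j,i_j})$ to the second. On a test function $\eta(t)b(s)$ with
$\eta\in L^1(I)$ and $b\in C_{\rm b}(S)$, these two controls differ by
\[
\big(b(s^{k_j})-b(s^0)\big)\int_0^T\eta\,(1_{E_j}-1_{E_{i_j}})\,\dd t\to0 .
\]
Such functions span a dense subspace of $L^1(I;C_{\rm b}(S))$. Along a subnet,
the two sequences thus have the same limit in $\mathcal F$. By (c),
$\tilde A_\infty=\frac12(A_\infty+A_0)$.

Fix $v\in V$ and put $v_k=\tilde A_k^{-1}\tilde A_\infty v$. Then $v_k\wto v$ and
\begin{equation}\label{vk}
A_kv_k+A_0v_k=A_\infty v+A_0v .
\end{equation}
For $\xi=A_\infty v$, symmetry gives
$\la A_kv_k,v_k\ra\ge2\la\xi,v_k\ra-\la\xi,A_k^{-1}\xi\ra\to\la A_\infty v,v\ra$.
Testing \eqref{vk} by $v_k$, we obtain
$\limsup\la A_0v_k,v_k\ra\le\la A_0v,v\ra$. Hence $v_k\to v$ in $V$. Now
\eqref{vk} yields $A_kv=A_\infty v+(A_k+A_0)(v-v_k)\to A_\infty v$ in $V^*$,
which proves (a).
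\end{proof}

Condition (a) fails for a controlled diffusion coefficient, cf.\
Example~\ref{ex}. In the scalar isotropic case we can nevertheless replace $\bK$
by an explicit set. Let $\Om\subset\R^d$ be bounded and open, $d\ge1$, and let
\begin{equation}\label{iso}
\begin{gathered}
V=H_0^1(\Om),\quad H=L^2(\Om),\quad S=S_p,\quad
A(s)v=-\dv\big(a(s(x))\nabla v\big),\\
a\in C(B),\quad a>0,\qquad K=\mathcal Y(\Om;B),\quad
\iota(s)=\{\delta_{s(x)}\}_{x\in\Om}.
\end{gathered}
\end{equation}
This $\iota$ is a dense homeomorphic embedding \cite[Sect.~2]{Roub}, so
$\bY_\iota=\bY(I;\mathcal Y(\Om;B))$. For $\kappa\in K$ and $\bnu\in\bY_\iota$,
put
\[
a_+(x,\kappa)=\int_Ba\,\dd\kappa_x,\quad
a_-(x,\kappa)=\Big(\int_B\frac{\dd\kappa_x}{a}\Big)^{-1},\quad
\ba_\pm(t,x)=\int_Ka_\pm(x,\kappa)\,\bnu_t(\dd\kappa).
\]
Jointly Borel versions of the integrals over $B$ are obtained as upper limits of
their averages over dyadic cubes. Thus $\ba_-$ takes the harmonic mean over the
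oscillations in space and then the arithmetic mean over those in time. Both
$\ba_+$ and $\ba_-$ are affine in $\bnu$.

Let $\bK_0$ be the convex set of pairs $(\bnu,M)$, where $\bnu\in\bY_\iota$ and
$M:I\times\Om\to\R^{d\times d}_{\rm sym}$ is measurable with
\begin{equation}\label{K0}
M\le\ba_+\mathbb I,\qquad\tr(\ba_+\mathbb I-M)\le\ba_+-\ba_-\qquad\text{a.e.}
\end{equation}
Equivalently, $M=\ba_+\mathbb I-(\ba_+-\ba_-)N$, where $N$ takes values in
$\mathcal N=\{N=N^\top\ge0;\ \tr N\le1\}$. We let $M$ stand also for the operator
$-\dv(M\nabla\cdot)$.

We shall use the lamination formula together with the locality of
H-convergence \cite{MT1}, \cite[Ch.~1]{All}, in the following form. Let finitely
many disjoint open cubes $D_i$ cover $\Om$ up to a null set. Let $n_i$ be unit
vectors, and let $\beta_i$ be measurable $1$-periodic functions lying between
positive constants. On $D_i\cap\Om$, put $M_k=\beta_i(kn_i{\cdot}x)\mathbb I$ and
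\begin{equation}\label{lam}
M=\Big(\int_0^1\beta_i\Big)(\mathbb I-n_i\otimes n_i)
+\Big(\int_0^1\beta_i^{-1}\Big)^{-1}n_i\otimes n_i .
\end{equation}
Then the inverses of $-\dv(M_k\nabla\cdot)$ converge to the inverse of
$-\dv(M\nabla\cdot)$ in the weak operator topology.

\begin{proposition}[Explicit relaxation]\label{p-expl}
Let \eqref{iso} and {\rm(H2)} hold, and let the frame in \eqref{iso} be adapted.
Then $\bK_0\subset\bK$. For $\bnu\in\bY(I;\mathcal Y(\Om;B))$ and $y\in\bW$ with
$y(0)=y_0$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] There are $u_k\in\Uad$ with $\delta_{\iota(u_k)}\to\bnu$ whose
states converge to $y$ in $C(I;H)$.
\item[\rm(b)] There is $\sigma\in L^2(I{\times}\Om;\R^d)$ with
$y'-\dv\sigma=\bar f(t,y,\bnu_t)$ and
\begin{equation}\label{ball}
(\sigma-\ba_-\nabla y)\cdot(\sigma-\ba_+\nabla y)\le0\qquad
\text{a.e.\ in }I\times\Om .
\end{equation}
\item[\rm(c)] $y$ is the state of some $(\bnu,M)\in\bK_0$.
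\end{enumerate}
In particular, $J$ attains a minimum on $\bK_0$, equal to the infimum in
\eqref{P}.
\end{proposition}

Inequality \eqref{ball} has the form of the elliptic bound in \cite{MT2,Rait}.
The new feature is the value of $\ba_-$, which the classical Young measure on
$I\times\Om$ does not determine.

\begin{proof}
\emph{Step 1: $\bK_0\subset\bK$.} Let $C$ be the constant set from
Proposition~\ref{p-K}. Let $C^\circ$ consist of the pairs
$(\mu,M)\in\prob(K)\times L^2(\Om;\R^{d\times d}_{\rm sym})$ with
$(\min a)\mathbb I\le M\le(\max a)\mathbb I$ and
$(\mu,-\dv(M\nabla\cdot))\in C$. This set contains
$(\delta_{\iota(s)},a(s)\mathbb I)$ for all $s\in S_p$. It is convex and closed,
so it contains the barycentres of probability measures on it.

For $\kappa\in K$ and measurable $N:\Om\to\mathcal N$, put
$M_{\kappa,N}=a_+(\cdot,\kappa)\mathbb I-(a_+-a_-)(\cdot,\kappa)N$. We claim that
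\begin{equation}\label{claim}
(\delta_\kappa,M_{\kappa,N})\in C^\circ .
\end{equation}
Suppose first that $\kappa_x=\kappa^i$ and $N=(1-\epsilon_i)\,n_i\otimes n_i$ on
cubes $D_i$ as above, with $\epsilon_i\in\{0,1\}$. Take $1$-periodic Borel
functions $U_i:\R\to B$ with distribution $\kappa^i$ on $[0,1]$. Define
\[
s_{k,\theta}(x)=U_i(kn_i{\cdot}x+\epsilon_i\theta)\ \text{ on }D_i\cap\Om,\qquad
(\mu_k,M_k)=\int_0^1\big(\delta_{\iota(s_{k,\theta})},
a(s_{k,\theta})\mathbb I\big)\,\dd\theta\in C^\circ .
\]
For each $\theta$, the Riemann--Lebesgue lemma gives
$\iota(s_{k,\theta})\to\kappa$. Hence $\mu_k\to\delta_\kappa$. Moreover,
$M_k=\beta_i(kn_i{\cdot}x)\mathbb I$ on $D_i\cap\Om$, where $\beta_i=a\circ U_i$
if $\epsilon_i=0$, and $\beta_i\equiv\int_Ba\,\dd\kappa^i$ if $\epsilon_i=1$. By
\eqref{lam} and Lemma~\ref{l-G}(iv), the constant relaxed controls
$(\mu_k,M_k)\in\bK$ converge to $(\delta_\kappa,M_{\kappa,N})$. This limit lies
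in $\bK$, so \eqref{Ct} gives \eqref{claim}.

The set $\mathcal N$ is the convex hull of $0$ and the matrices $n\otimes n$ with
$|n|=1$. By convexity, \eqref{claim} therefore holds whenever $\kappa$ and $N$ are
constant on each cube. For general $\kappa$ and $N$, average both over the
intersections of $\Om$ with dyadic cubes. As the mesh tends to zero, the averaged
measures converge to $\kappa$, and the corresponding matrices converge to
$M_{\kappa,N}$ boundedly a.e. This proves \eqref{claim}.

Now integrate \eqref{claim}, with $N=N(t,\cdot)$, against $\bnu_t(\dd\kappa)$. We
find that each $(\bnu,M)\in\bK_0$ takes values in $C^\circ$ for a.a.\ $t$. By
\eqref{Ct} it lies in $\bK$. Together with Proposition~\ref{p-well}, this also
proves (c)$\Rightarrow$(a).

\emph{Step 2: {\rm(a)$\Rightarrow$(b)}.} Write $Q=(0,T)\times\Om$ and
$a_k=a(u_k)$, and let $y_k$ be the states. Along a subsequence, $y_k\wto y$ in
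$\bW$ and $a_k\nabla y_k\wto\sigma$ in $L^2(Q;\R^d)$. As in the proof of
Proposition~\ref{p-well}, $f_k=f(\cdot,y_k,u_k)\wto\bar f(\cdot,y,\bnu)$ in
$L^2(Q)$. So the equation in (b) holds. Let $0\le\eta\in C_{\rm c}^\infty(Q)$.
Testing the equations by $\eta y_k$ and $\eta y$ gives
\begin{equation}\label{dc}
\int_Q\eta a_k|\nabla y_k|^2
=\int_Q\Big(\eta f_ky_k+\tfrac12\partial_t\eta\,y_k^2
-y_ka_k\nabla y_k{\cdot}\nabla\eta\Big)\to\int_Q\eta\,\sigma{\cdot}\nabla y .
\end{equation}

We use a multiplier that follows the oscillations of the control in time, but
not those in space. Let $P(t,x,\kappa)=\sum_i\gamma_i(\kappa)P_i(t,x)$ be a finite
sum with $\gamma_i\in C(K)$ and $P_i\in C_{\rm c}^\infty(Q;\R^d)$. Put
$P^k(t,x)=P(t,x,\iota(u_k(t)))$. For $\xi\in\R^d$,
\begin{equation}\label{sq}
0\le\int_Q\eta\,a_k\Big|\nabla y_k-\xi-\frac{P^k}{a_k}\Big|^2
=\int_Q\eta\Big(a_k|\nabla y_k-\xi|^2-2P^k{\cdot}(\nabla y_k-\xi)
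+\frac{|P^k|^2}{a_k}\Big).
\end{equation}
We pass to the limit in the three terms. For the first, we use \eqref{dc} and
$a_k\wto\ba_+$. In the second, $\nabla y_k$ may be replaced by $\nabla y$, because
$\dv(\eta P^k)$ is uniformly bounded and
\[
\int_Q\eta P^k{\cdot}\nabla(y_k-y)=-\int_Q\dv(\eta P^k)\,(y_k-y)\to0 .
\]
After this replacement, the last two terms together equal
$\int_0^T\Theta(t,\iota(u_k(t)))\,\dd t$, where
\[
\Theta(t,\kappa)=\int_\Om\eta\Big(\frac{|P(t,x,\kappa)|^2}{a_-(x,\kappa)}
-2P(t,x,\kappa){\cdot}(\nabla y-\xi)\Big)\dd x .
\]
Since $1/a_-(x,\kappa)=\int_Ba^{-1}\dd\kappa_x$, the function $\Theta(t,\cdot)$ is
a finite sum of products of continuous functions on $K$, and
$\Theta\in L^1(I;C(K))$. Hence \eqref{sq} yields
\[
0\le\int_Q\eta\big(\sigma{\cdot}\nabla y-2\xi{\cdot}\sigma+\ba_+|\xi|^2\big)
+\int_0^T\!\!\int_K\Theta(t,\kappa)\,\bnu_t(\dd\kappa)\,\dd t .
\]
The multipliers $P$ are dense in $L^2(Q\times K;\R^d)$ for the measure
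$\bnu_t(\dd\kappa)\,\dd x\,\dd t$, and the right side is continuous in $P$ for
this norm. We may thus take $P=a_-(x,\kappa)(\nabla y-\xi)$. The last integral
becomes $-\int_Q\eta\,\ba_-|\nabla y-\xi|^2$. Put $\tau=\sigma-\ba_-\nabla y$.
As $\eta$ is arbitrary, we obtain a.e.
\[
(\ba_+-\ba_-)|\xi|^2-2\xi\cdot\tau+\tau\cdot\nabla y\ge0 ,
\]
first for all rational $\xi$ and then for all $\xi$. Minimizing in $\xi$ gives
$|\tau|^2\le(\ba_+-\ba_-)\,\tau\cdot\nabla y$; where $\ba_+=\ba_-$, it forces
$\tau=0$. This is \eqref{ball}.

\emph{Step 3: {\rm(b)$\Rightarrow$(c)}.} For $Z=\ba_+\nabla y-\sigma$, inequality
\eqref{ball} reads $|Z|^2\le(\ba_+-\ba_-)\,Z\cdot\nabla y$. Put
$M=\ba_+\mathbb I-Z\otimes Z/(Z\cdot\nabla y)$ where $Z\ne0$, and
$M=\ba_+\mathbb I$ elsewhere. Then \eqref{K0} holds and $M\nabla y=\sigma$.

Finally, $J$ depends only on $\bnu$ and $y$. Applying (a)$\Rightarrow$(c) to a
solution of \eqref{RP} gives the last assertion.
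\end{proof}

\begin{corollary}
Let the assumptions of Proposition~\ref{p-expl} and {\rm(H3)} hold. Let
$(\bnu,M)$ minimize $J$ on $\bK_0$, with state $y$ and with $\chi$ solving
\eqref{adj}. For a.a.\ $t$, the measure $\bnu_t$ is concentrated on the
maximizers over $\kappa\in\mathcal Y(\Om;B)$ of
\[
\widehat{\mathcal H}(t,\kappa)=\la\bar f(t,y,\delta_\kappa),\chi\ra
-\bar\varphi(t,y,\delta_\kappa)
+\int_\Om\Big(\frac{a_+-a_-}2|\nabla y||\nabla\chi|
-\frac{a_++a_-}2\nabla y{\cdot}\nabla\chi\Big)\dd x ,
\]
where $a_\pm=a_\pm(x,\kappa)$.
\end{corollary}

\begin{proof}
For $\xi,\zeta\in\R^d$, the maximum of $N\xi\cdot\zeta$ over $\mathcal N$ is
$\frac12(|\xi||\zeta|+\xi\cdot\zeta)$. It is attained at $N=n\otimes n$, with $n$
the direction of $|\zeta|\xi+|\xi|\zeta$, or at $N=0$ if this vector vanishes.
Hence $\widehat{\mathcal H}(t,\kappa)$ is the maximum of
$\mathcal H(t,\delta_\kappa,M_{\kappa,N},0)$ over measurable
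$N:\Om\to\mathcal N$. The pair $z=(\bnu,M)$ solves \eqref{RP}. By \eqref{K0},
\eqref{max} and \eqref{claim},
\[
\int_K\widehat{\mathcal H}(t,\kappa)\,\bnu_t(\dd\kappa)\ge\mathcal H(t,z_t)
\ge\sup_{\kappa\in K}\widehat{\mathcal H}(t,\kappa).\qedhere
\]
\end{proof}

\begin{example}[{\sl Both components of a relaxed control matter}]\label{ex}
Let $\Om=(0,\pi)$, $B=\{1,3\}$, $a(b)=b$, $f=0$ and $y_0=\sin x$. Put
$\kappa^0_x=\frac12(\delta_1+\delta_3)$ and
\[
\bnu^1_t=\delta_{\kappa^0},\qquad
\bnu_t^2=\tfrac12\big(\delta_{\iota(1)}+\delta_{\iota(3)}\big).
\]
The first measure describes oscillations in space, the second oscillations in
time. They give the same classical Young measure on $I\times\Om$. Yet
$(\ba_-,\ba_+)=(\frac32,2)$ for $\bnu^1$, while $\ba_-=\ba_+=2$ for $\bnu^2$. By
Proposition~\ref{p-expl}, the state $y_*=\exp(-3t/2)\sin x$ is attainable with
$\bnu^1$ but not with $\bnu^2$.

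Now take $\varphi(t,r,s)=\rho(\iota(s),\kappa^0)+|r-y_*(t)|^2$ and $\phi=0$. The
minimum in \eqref{RP} is zero. If one merely averages the operator, i.e.\ imposes
$M=\ba_+$, the infimum is still zero, since ordinary controls remain available.
It is not attained: zero cost forces $\bnu=\bnu^1$, whose state is then
$\exp(-2t)\sin x\ne y_*$.

Finally, let $s^k=2+\operatorname{sign}\sin(2\pi kx)$. By \eqref{lam}, both
$A(s^k)$ and $A(4-s^k)$ G-converge to the operator with coefficient $\frac32$.
Their midpoint has coefficient $2$, and so has the weak limit of each. Thus
condition (a) of Proposition~\ref{p-sharp} fails, and convex combinations are not
jointly continuous on $\bK$. So $\bK$ is in general not a convex compactification
in the strict sense of \cite{RoubBook}. The maximum principle needed only the
differentiability of $J$ along segments.
\end{example}

\end{document}
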